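# THE EXACT RATE OF RESOLVENT-FREE METHODS FOR MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chidume asked whether zeros of monotone operators can be approximated without resolvents, and Adamu et al. raised the same question for a sum $K+F$. We determine how fast a deterministic process of this kind can be. The setting is an infinite-dimensional real Hilbert space, where $K$ is monotone and $L$-Lipschitz, $F$ is maximal monotone and everywhere defined, $K+F$ has a zero of norm at most $R$, and $F$ is bounded by $M$ on the ball of radius $4R$. The constants $L,M,R$ are known. For each fixed $0<\varepsilon<M$, the smallest worst-case distance to the points of residual at most $\varepsilon$, after $N$ evaluations of $K$ and $F$, is
$$\exp\Big(-(1+o(1))\sqrt{N\log\tfrac{M^2}{M^2-\varepsilon^2}}\,\Big).$$
An explicit iteration with a moving anchor attains this rate. We also prove that strong convergence to a single such point can be guaranteed at a prescribed rate $O(\delta_n)$, $\delta_n\downarrow0$, if and only if $\sum_n(\log\delta_n)^2/n^2<\infty$.

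**Key Words and Phrases:** Monotone inclusion, resolvent-free method, strong convergence, optimal rate, monotone extension.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 65J15, 90C60.

## 1. Introduction

Let $H$ be a real Hilbert space, let $K:H\to H$ be monotone and Lipschitz, and let $F:H\to2^H$ be maximal monotone. We write $A=K+F$ and consider the problem
$$\text{find } x\in H \text{ such that } 0\in Kx+Fx. \tag{1.1}$$
Its solution set is denoted by $\Omega$, and its set of $\varepsilon$-solutions by
$$\Omega_\varepsilon=\{y\in H:\ \|w\|\le\varepsilon\text{ for some }w\in Ay\}.$$

The classical methods for (1.1) use the resolvent of $F$. An example is the method of Tseng [19]:
$$y_n=(I+\lambda F)^{-1}(x_n-\lambda Kx_n),\qquad x_{n+1}=y_n-\lambda(Ky_n-Kx_n). \tag{1.2}$$
Because resolvents may be expensive, Chidume [7] asked for a strongly convergent process that avoids them; see also [8]. Adamu, Kumam, Kitkuan, Yodjai and Sitthithakerngkiet [1] posed this question for (1.1). For $F$ bounded on bounded sets, they proposed the iteration
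$$x_{n+1}=x_n-\alpha_n(Kx_n+\chi_n)-\alpha_n\theta_n(x_n-u),\qquad \chi_n\in Fx_n, \tag{1.3}$$
which is of the regularized type introduced by Bruck [4]. They give no rate of convergence. A quantitative analysis of Chidume's algorithm is due to Findling and Kohlenbach [11].

**Remark 1.1.** With a suitable step size, (1.2) produces a point of $\Omega_\varepsilon$ after a number of steps that can be bounded in advance [16]. Evaluations alone cannot guarantee this, even for subdifferentials [14]. The distance to $\Omega_\varepsilon$ that remains after $N$ evaluations therefore measures what is lost by giving up the resolvent.

For Lipschitz convex functions, Davis and Drusvyatskiy [9] studied this kind of accuracy through the Moreau envelope. They adapted the recursive regularization of Allen-Zhu [2] and obtained an evaluation count with a cubed logarithm. For the related problem of making a Lipschitz operator small from noisy evaluations, Foster et al. [12] and Chen and Luo [6] gave upper bounds with a cubed logarithm, and [12] gave a lower bound with a single logarithm. Yoon and Loizou [21] recently obtained a squared logarithm, under additional conditions on the samples, with a dual-anchor method. All these counts are determined only up to constant factors. When the count is polylogarithmic in the error, such a factor changes the exponent of the error.

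**Question 1.** What is the best rate attainable by any resolvent-free process for (1.1), and which rates of strong convergence can such a process have?

We answer this question for deterministic processes in infinite-dimensional Hilbert spaces, with known bounds on the data and with accuracy measured by the sets $\Omega_\varepsilon$. Theorem 3.1 gives the optimal rate, including the exact constant in the exponent, for every fixed $\varepsilon$ below the bound on $F$. Theorem 3.2 characterizes the rates of strong convergence to a single $\varepsilon$-solution. Theorem 3.3 characterizes the rates at which a process converging strongly to an exact solution can approach all the sets $\Omega_\varepsilon$ at once. To our knowledge, the constant and both characterizations are new. The lower bounds allow unlimited memory and arbitrary nonlinear operations.

## 2. Preliminaries

We use the terminology of [3]. Fix $L\ge0$ and $M,R>0$. Let $\mathcal P$ be the class of pairs $(K,F)$ such that:

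- $K:H\to H$ is monotone and $L$-Lipschitz;
- $F$ is maximal monotone with domain $H$, and $\|\chi\|\le M$ whenever $\chi\in Fx$ and $\|x\|\le4R$;
- $K+F$ has a zero $x^*$ with $\|x^*\|\le R$.

Every problem covered by the hypotheses of [1] belongs to such a class. Since $\|Kx^*\|\le M$, we have
$$\|Kx\|+\|\chi\|\le M_1:=2M+5LR\qquad(\|x\|\le4R,\ \chi\in Fx). \tag{2.1}$$

An *evaluation* at $z$ returns $Kz$ and some $\chi\in Fz$. A *method* is a deterministic rule that chooses each evaluation point from the earlier replies and reports a point $\hat x_n$ after $n$ evaluations. It may depend on $L,M,R$. Its guarantees must hold for all admissible choices of the elements $\chi$. We put
$$E_N(\varepsilon)=\inf_{\text{methods}}\ \sup\ \operatorname{dist}(\hat x_N,\Omega_\varepsilon),$$
where the supremum is over $\mathcal P$ and all admissible replies.

The following identities are checked by expansion. The first underlies the transportation formula of Burachik, Sagastizábal and Svaiter [5].

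**Lemma 2.1.** *For $a,a',b,b'\in H$ and $\beta\in[0,1]$,*

(i) $(1-\beta)\langle a,b\rangle+\beta\langle a',b'\rangle=\langle(1-\beta)a+\beta a',(1-\beta)b+\beta b'\rangle+\beta(1-\beta)\langle a-a',b-b'\rangle$;

(ii) $\|(1-\beta)a+\beta b\|^2=(1-\beta^2)\|a\|^2-2\beta(1-\beta)\langle a,a-b\rangle+\beta^2\|b\|^2$.

Resolvents will appear in the proofs only. We write $J_t=(I+tA)^{-1}$ and $A_t=(I-J_t)/t$.

**Lemma 2.2** ([3]). *For $(K,F)\in\mathcal P$, the operator $A$ is maximal monotone and each $\Omega_\varepsilon$ is closed. We have $A_tx\in A(J_tx)$, and $\|A_tx\|$ is nonincreasing in $t$ and at most $\|g\|$ for each $g\in Ax$. If $x^\dagger$ is the zero of least norm, then $\|J_t0\|\le\|x^\dagger\|$, and $J_t0\to x^\dagger$ strongly as $t\to\infty$.*

The next two lemmas are used to construct difficult operators.

**Lemma 2.3** ([10], [3, Chapter 21]). *If the domain of a monotone operator on a Hilbert space is nonempty and lies in a closed convex set $D$, then the operator has a maximal monotone extension whose domain lies in $D$.*

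**Lemma 2.4** ([3, Chapter 21], [18, Chapter 12]).

(i) *A maximal monotone operator on a Hilbert space with bounded domain is surjective.*

(ii) *Let $S_i$ be finitely many maximal monotone operators on Euclidean spaces, and let $\Pi_i$ be linear maps from a common Euclidean space into these spaces. If some $x$ satisfies $\Pi_ix\in\operatorname{int}\operatorname{dom}S_i$ for all $i$, then $\sum_i\Pi_i^*S_i\Pi_i$ is maximal monotone.*

Finally, we recall Hardy's inequality.

**Lemma 2.5** ([13]). *If $u_i\ge0$, then $\sum_{n\ge1}n^{-2}\big(\sum_{i\le n}u_i\big)^2\le4\sum_{i\ge1}u_i^2$.*

## 3. Main results

### 3.1. The algorithm and the theorems

Choose $x_0\in H$, $t_0>0$, numbers $\beta_n\in[0,1)$ and vectors $c_n\in H$. Set $v_0=0$ and, for $n\ge1$,
$$\begin{cases}
t_n=t_{n-1}/(1+\beta_n),\\
z_n=x_{n-1}-t_n(v_{n-1}-c_n),\\
g_n=Kz_n+\chi_n,\quad \chi_n\in Fz_n,\\
x_n=(1-\beta_n)x_{n-1}+\beta_nz_n,\\
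v_n=(1-\beta_n)v_{n-1}+\beta_ng_n.
\end{cases} \tag{3.1}$$
Each step costs one evaluation. When $c_n=0$, eliminating $v_n$ gives
$$z_{n+1}=z_n-\beta_nt_{n+1}(Kz_n+\chi_n)-(1-t_{n+1}/t_n)(z_n-x_n).$$
This has the form (1.3), with the anchor $u$ replaced by the running average $x_n$. Moving anchors also occur in [2, 6], and (3.1) is close in form to the dual-anchor methods of [20, 21].

In the following three theorems, $H$ is infinite-dimensional.

**Theorem 3.1.** *Let $0<\varepsilon<M$ and put*
$$\gamma=\sqrt{\log\frac{M^2}{M^2-\varepsilon^2}}.$$
*There is a constant $C=C(L,M,R,\varepsilon)$ such that, for all large $N$,*
$$\exp\big(-\gamma\sqrt N-CN^{1/3}\log N\big)\le E_N(\varepsilon)\le\exp\big(-\gamma\sqrt N+CN^{1/4}\big).$$
*The upper bound is attained by two consecutive runs of (3.1). In particular, the least number of evaluations that guarantees a point within $\delta$ of $\Omega_\varepsilon$ is*
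$$(1+o(1))\,\frac{\log^2(1/\delta)}{\log\big(M^2/(M^2-\varepsilon^2)\big)}\qquad(\delta\to0).$$

**Theorem 3.2.** *Let $0<\varepsilon<M$, and let $\{\delta_n\}\subset(0,1]$ be nonincreasing with limit $0$. The following are equivalent.*

(i) *Some method produces, for every problem in $\mathcal P$, a sequence converging strongly to a point $\bar x\in\Omega_\varepsilon$ with $\|\hat x_n-\bar x\|=O(\delta_n)$.*

(ii) $\displaystyle\sum_{n\ge1}\frac{(\log\delta_n)^2}{n^2}<\infty$.

*Under (ii), one run of (3.1) suffices, and the implied constant is uniform over $\mathcal P$.*

**Theorem 3.3.** *Let $\{\delta_n\}$ be as in Theorem 3.2. The following are equivalent.*

(i) *Some method produces, for every problem in $\mathcal P$, a sequence converging strongly to a point of $\Omega$ with $\operatorname{dist}(\hat x_n,\Omega_\varepsilon)=O(\delta_n)$ for every $\varepsilon>0$. The implied constant may depend on $\varepsilon$ and on the run.*

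(ii) $\log(1/\delta_n)=o(\sqrt n)$.

**Remark 3.4.** The methods constructed below work in every real Hilbert space. The lower bounds use only $K=0$ and operators $F$ bounded by $M$ on all of $H$. The lower bound in Theorem 3.1 needs only $\dim H\ge2N+2$.

### 3.2. Estimates for the algorithm

Put $m_n=\prod_{i\le n}(1-\beta_i^2)$, with $m_0=1$. Since $\beta_nt_n=t_{n-1}-t_n$,
$$x_n-x_{n-1}=-(t_{n-1}-t_n)(v_{n-1}-c_n). \tag{3.2}$$

**Lemma 3.5.** *Fix $N\ge1$ and $k\in H$, and run (3.1) with*
$$c_n=\Big(1-\frac{m_n}{(1-\beta_n)m_N}\Big)k. \tag{3.3}$$
*Suppose that $\|g_n-k\|\le\Gamma$ for $n\le N$. Then $y=J_{t_N}x_N$ and $w=A_{t_N}x_N$ satisfy*
$$\|w\|^2+\|v_N-w\|^2\le(1-m_N)\Gamma^2+\frac{2m_N}{t_0}\langle x_0-y,w\rangle. \tag{3.4}$$

*Proof.* Define $G_0=0$ and
$$G_n=(1-\beta_n)\big(G_{n-1}+\beta_n\langle x_{n-1}-z_n,v_{n-1}-g_n\rangle\big).$$
By (3.1),
$$\frac{G_n}{t_n}=(1-\beta_n^2)\frac{G_{n-1}}{t_{n-1}}+\beta_n(1-\beta_n)\langle v_{n-1}-c_n,v_{n-1}-g_n\rangle.$$
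Let $W_n=\|v_n-k\|^2+2G_n/t_n-\Gamma^2$. Lemma 2.1(ii), with $a=v_{n-1}-k$ and $b=g_n-k$, gives
$$\begin{aligned}
W_n&\le(1-\beta_n^2)W_{n-1}+2\beta_n(1-\beta_n)\langle k-c_n,v_{n-1}-g_n\rangle\\
&=(1-\beta_n^2)W_{n-1}+\frac{2m_n}{m_N}\langle k,v_{n-1}-v_n\rangle.
\end{aligned}$$
Dividing by $m_n$ and summing, we obtain $W_N\le m_N(\|k\|^2-\Gamma^2)-2\langle k,v_N\rangle$. Hence
$$\|v_N\|^2+2G_N/t_N\le(1-m_N)(\Gamma^2-\|k\|^2)\le(1-m_N)\Gamma^2. \tag{3.5}$$

Next let $\Phi_n=\langle x_n-y,v_n-w\rangle+G_n$. By Lemma 2.1(i) and monotonicity,
$$\Phi_n=(1-\beta_n)\Phi_{n-1}+\beta_n\langle z_n-y,g_n-w\rangle\ge(1-\beta_n)\Phi_{n-1}.$$
We have $\prod_{n\le N}(1-\beta_n)=m_Nt_N/t_0$ and $x_N-y=t_Nw$. Therefore
$$\|v_N\|^2-\|w\|^2-\|v_N-w\|^2+\frac{2G_N}{t_N}=\frac{2\Phi_N}{t_N}\ge-\frac{2m_N}{t_0}\langle x_0-y,w\rangle.$$
Together with (3.5), this proves (3.4). $\square$

**Lemma 3.6.** *Run (3.1) with $c_n=0$ for finitely or infinitely many steps. Let $\eta>0$. Suppose that $\|x_0-x^*\|\le\eta t_0$ for some $x^*\in\Omega$, that $A$ is bounded by $\Gamma$ on the closed ball with center $x_0$ and radius $3\eta t_0$, and that $\Gamma^2\sum_n\beta_n^2\le\eta^2$. Then*
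$$\|A_{t_n}x_n\|\le3\eta\quad(n\ge1),\qquad \|x_n-x_j\|\le3\eta(t_j-t_n)\quad(0\le j\le n).$$
*In particular, $\operatorname{dist}(x_n,\Omega_{3\eta})\le3\eta t_n$ for $n\ge1$.*

*Proof.* The point $z_1=x_0$ lies in the ball. Suppose that $z_1,\dots,z_n$ do. For $i\le n$, apply Lemma 3.5 with $k=0$ and $N=i$. Monotonicity gives
$$\langle x_0-y,w\rangle\le\langle x_0-x^*,w\rangle\le\eta t_0\|w\|,$$
and $(1-m_i)\Gamma^2\le\eta^2$. Thus
$$(\|w\|-\eta)^2+\|v_i-w\|^2\le2\eta^2.$$
It follows that $\|w\|+\|v_i-w\|\le3\eta$, which bounds both $\|A_{t_i}x_i\|$ and $\|v_i\|$. Formula (3.2) gives the estimate for $\|x_n-x_j\|$. Finally,
$$\|z_{n+1}-x_0\|\le3\eta(t_0-t_n+t_{n+1})\le3\eta t_0,$$
which completes the induction. $\square$

### 3.3. Construction of difficult operators

Let $\{e_i\}$ be the standard basis of $\ell_2$. Let $V_n=\operatorname{span}\{e_1,\dots,e_n\}$, with $V_0=\{0\}$, and let $P_n$ be the orthogonal projection onto $V_n$. Put
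$$D=\{u\in\ell_2:\ u\ge0,\ \|u\|\le1\}.$$
For a sequence $\lambda=(\lambda_i)$ in $(0,1)$ and $u\ge0$, define
$$q_n^\lambda(u)=\frac1n\exp\Big(-\sum_{i\le n}\frac{u_i}{\lambda_i}\Big),\qquad B_n^\lambda u=-\sum_{i\le n}\frac{q_i^\lambda(u)}{\lambda_i}e_i,$$
$$C_n^\lambda=\{u\in V_n:\ u\ge0,\ \|P_iu+\lambda_ie_i\|\le1\text{ for }1\le i\le n\}\subset D.$$
For small $s>0$, the point $s(e_1+\dots+e_n)$ is interior to $C_n^\lambda$ in $V_n$. Also $\|B_n^\lambda0\|\le2/\min_{i\le n}\lambda_i$.

The map $B_n^\lambda$ is monotone on the nonnegative cone of $V_n$. Indeed, for $h\in V_n$ put $b_0=0$ and $b_i=\sum_{j\le i}h_j/\lambda_j$. The numbers $q_i=q_i^\lambda(u)$ decrease, so
$$\langle(B_n^\lambda)'(u)h,h\rangle=\sum_{i\le n}q_ib_i(b_i-b_{i-1})\ge\frac12q_nb_n^2+\frac12\sum_{i<n}(q_i-q_{i+1})b_i^2\ge0.$$
The inequality $e^s\ge1+s$ also gives
$$q_{n-1}^\lambda(u)-\frac{u_n}{\lambda_n}q_n^\lambda(u)\ge q_n^\lambda(u)\qquad(n\ge2). \tag{3.6}$$

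The next lemma is the main step. It answers arbitrary queries while keeping a positive margin of monotonicity against several maps $B_n^\lambda$ simultaneously.

**Lemma 3.7.** *Let $\Lambda$ be a finite nonempty set of sequences in $(0,1)$. Suppose that points $p_n\in V_{n-1}$ are presented successively, each possibly depending on the earlier answers. One can answer $p_n$ with a vector $a_n\in D\cap V_n$ and a decomposition*
$$p_n=\sum_{\lambda\in\Lambda}p_n^\lambda,\qquad p_n^\lambda\in V_{n-1},$$
*so that, for all $\lambda\in\Lambda$, $i,j\le n$ and $u\in C_n^\lambda$,*
$$\langle p_i^\lambda-p_j^\lambda,a_i-a_j\rangle\ge0, \tag{3.7}$$
$$\langle p_j^\lambda-B_n^\lambda u,a_j-u\rangle\ge q_n^\lambda(u). \tag{3.8}$$

*Proof.* Assume that the first $n-1$ answers have been given. Let $j<n$ and $u\in C_n^\lambda$. Then $P_{n-1}u\in C_{n-1}^\lambda$, and the $n$th coordinate contributes $-u_nq_n^\lambda(u)/\lambda_n$ to the left side of (3.8). Hence the induction hypothesis and (3.6) give (3.8) for $j<n$.

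For $p\in V_{n-1}$ and $a\in V_n$ we have
$$\langle p-B_n^\lambda u,a-u-\lambda_ne_n\rangle=\langle p-B_n^\lambda u,a-u\rangle-q_n^\lambda(u). \tag{3.9}$$
Consequently the set
$$\{(a_j,p_j^\lambda):j<n\}\cup\{(u+\lambda_ne_n,B_n^\lambda u):u\in C_n^\lambda\}$$
is monotone. By Lemma 2.3 it extends to a maximal monotone operator $S_\lambda$ on $V_n$ with domain in $D\cap V_n$.

Define $\Pi_\lambda:V_{n-1}\times\mathbb R^\Lambda\to V_n$ by $\Pi_\lambda(w,s)=w+s_\lambda e_n$. For small $b>0$, the choice $w=b\sum_{i<n}e_i$, $s_\lambda=b+\lambda_n$ puts $\Pi_\lambda(w,s)$ in the interior of $\operatorname{dom}S_\lambda$ for every $\lambda$. By Lemma 2.4, the operator $\sum_\lambda\Pi_\lambda^*S_\lambda\Pi_\lambda$ is maximal monotone. Its domain is bounded, so it takes the value $(p_n,0)$. This means that there are $w$, $s$ and $p_n^\lambda$ with
$$p_n^\lambda\in S_\lambda(w+s_\lambda e_n),\qquad \langle p_n^\lambda,e_n\rangle=0,\qquad \sum_\lambda p_n^\lambda=p_n.$$

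Set $a_n=w+(\max_\lambda s_\lambda)e_n$. It lies in the domain of some $S_\lambda$, and hence in $D$. By monotonicity of $S_\lambda$ and (3.9), the remaining cases of (3.7) and (3.8) hold with $w+s_\lambda e_n$ in place of $a_n$. Increasing the last coordinate leaves (3.7) unchanged. It cannot decrease the left side of (3.8), because $\langle p_n^\lambda-B_n^\lambda u,e_n\rangle>0$. $\square$

We transfer this construction to $H$ by the resisting-oracle device of Nemirovsky and Yudin [17]. Fix a method, a set $\Lambda$ and a number $\sigma>0$. Let $\xi_1,\xi_2,\dots$ list, in order of appearance, the evaluation points of the method and those reported points that we wish to test.

When $\xi_n$ appears, choose a unit vector $f_n$ orthogonal to $\xi_1,\dots,\xi_n$ and to $f_1,\dots,f_{n-1}$, and set $Ue_n=f_n$. Present
$$p_n=\sigma\sum_{i<n}\langle\xi_n,f_i\rangle e_i$$
to Lemma 3.7. If $\xi_n$ is an evaluation point, reply with $K\xi_n=0$ and $\chi=MUa_n$.

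Let $V=V_T$ if we stop after $T$ points, and $V=\ell_2$ otherwise. Then $U:V\to H$ is a linear isometry and $p_n=\sigma U^*\xi_n$. Suppose that $S$ is maximal monotone on $V$ and satisfies
$$\operatorname{dom}S\subset D,\qquad p_n\in Sa_n\ \text{ for all }n,\qquad S0\text{ contains a vector of norm at most }\sigma R. \tag{3.10}$$
Define $Fx=MUS^{-1}(\sigma U^*x)$. This is the direct sum of a rescaled copy of $S^{-1}$ and a zero operator, so it is maximal monotone. It is everywhere defined by Lemma 2.4(i), is bounded by $M$, and has a zero of norm at most $R$. Thus $(0,F)\in\mathcal P$, and all the replies were admissible for this problem.

Moreover, for each $x\in\Omega_\varepsilon$, the point $y=\sigma U^*x$ belongs to $Su$ for some $u\in D$, with
$$\|u\|\le\varepsilon/M,\qquad \|\xi_n-x\|\ge\|p_n-y\|/\sigma\quad\text{for all }n. \tag{3.11}$$

### 3.4. Proof of Theorem 3.1

Implied constants depend only on $L,M,R,\varepsilon$, and $N$ is large.

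**Step 1: the first run.** Let
$$N_1=\lceil N^{2/3}\rceil,\qquad \beta_n=\frac{\log N}{N_1},\qquad \eta=\frac{M_1\log N}{\sqrt{N_1}},\qquad t_0=\frac R\eta.$$
Run (3.1) from $0$ for $N_1$ steps with $c_n=0$. Write $x'=x_{N_1}$ and $\tau=t_{N_1}$. Then $\eta=O(N^{-1/3}\log N)$ and $\tau=O(N^{-2/3})$. By (2.1) and Lemma 3.6, $\|x'\|\le3R$, and there are $y'$ and $w'\in Ay'$ with
$$\|w'\|\le3\eta,\qquad\|x'-y'\|\le3\eta\tau.$$

**Step 2: the second run.** Evaluate $k=Kx'$ and let $N_2=N-N_1-1$. Restart (3.1) with $x_0=x'$ and $t_0=\tau$. Use the constant parameter $\beta>0$ defined by
$$m_{N_2}=(1-\beta^2)^{N_2}=1-\frac{\varepsilon^2-N^{-1/4}}{M^2},$$
and use the vectors (3.3) with horizon $N_2$.

For large $N$ we have $\beta\le1/2$, so $\|c_n\|\le2M_1e^{\gamma^2}$. As long as the evaluation points have norm at most $4R$, (2.1) gives $\|v_n\|\le M_1$. Put $M_2=3M_1e^{\gamma^2}$. Since $M_2\tau\le R$ for large $N$, induction with (3.2) shows that all $x_n$ and $z_n$ lie within $M_2\tau$ of $x'$. Thus Lemma 3.5 applies with $\Gamma=M+LM_2\tau$.

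Let $y,w$ be as in that lemma. By Lemma 2.2, $\|w\|\le M_1$, and hence $\|y-y'\|=O(\tau)$. Monotonicity gives
$$\langle x'-y,w\rangle\le\langle x'-y',w\rangle+\langle y'-y,w'\rangle=O(\eta\tau).$$
It follows from (3.4) that
$$\|w\|^2\le\varepsilon^2-N^{-1/4}+O(\tau+\eta)\le\varepsilon^2.$$
Therefore $\operatorname{dist}(x_{N_2},\Omega_\varepsilon)\le\varepsilon\tau(1+\beta)^{-N_2}$. Since $N_2\beta^2=\gamma^2+O(N^{-1/4})$, we have
$$N_2\log(1+\beta)=\gamma\sqrt N+O(N^{1/4}).$$
This proves the upper bound.

**Step 3: the choice of $\Lambda$.** Put
$$T=N+1,\qquad r=\varepsilon/M,\qquad \kappa=(1-r^2)/2,\qquad \nu=\lceil T^{1/6}\rceil.$$
We may assume that $\nu\ge4/\kappa$. For $u\in D\cap V_T$ with $\|u\|\le r$, define, for $1\le i\le T$,
$$\rho_i=\sqrt{1-\|P_{i-1}u\|^2},\qquad \lambda_i(u)=\frac{\lfloor\nu\rho_i\rfloor-\lfloor\nu u_i\rfloor-1}{\nu}.$$
Only these $T$ terms of the sequence will be used. From $\rho_i^2-u_i^2\ge1-r^2$ we get $\rho_i-u_i\ge\kappa$. Hence
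$$\frac\kappa2\le\Big(1-\frac2{\nu\kappa}\Big)(\rho_i-u_i)\le\lambda_i(u)<\rho_i-u_i\le1. \tag{3.12}$$
In particular,
$$\|P_iu+\lambda_i(u)e_i\|<1\qquad(1\le i\le T). \tag{3.13}$$

Let $\Lambda$ be the set of all the sequences $\lambda(u)$. The integers $\lfloor\nu\rho_i\rfloor$ form a nonincreasing sequence in $\{0,\dots,\nu\}$, for which there are at most $(T+1)^\nu$ possibilities. The nonnegative integers $\lfloor\nu u_i\rfloor$ have sum at most $\sum_i\lfloor\nu u_i\rfloor^2\le\nu^2$, which leaves at most $(T+1)^{\nu^2}$ possibilities. Thus
$$\log|\Lambda|=O(T^{1/3}\log T). \tag{3.14}$$

Put $s_i=u_i/\rho_i$. Then $\prod_i(1-s_i^2)=1-\|u\|^2\ge e^{-\gamma^2}$. Hence $s_i\le r$ and $\sum_is_i^2\le\gamma^2$. By the Cauchy–Schwarz inequality,
$$\sum_{i\le T}\frac{u_i}{\rho_i-u_i}=\sum_{i\le T}\Big(s_i+\frac{s_i^2}{1-s_i}\Big)\le\gamma\sqrt T+\frac{\gamma^2}{1-r}.$$
Together with (3.12), this gives, uniformly in $u$,
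$$q_T^{\lambda(u)}(u)\ge\exp\big(-\gamma\sqrt T-O(T^{1/3})\big). \tag{3.15}$$

**Step 4: the lower bound.** Given a method, apply the construction of Subsection 3.3 with this $\Lambda$ and $\sigma=4|\Lambda|/(\kappa R)$. Take $\xi_1,\dots,\xi_N$ to be the evaluation points and $\xi_T=\hat x_N$. By Lemma 3.7, each set
$$\{(a_j,p_j^\lambda):j\le T\}\cup\{(u,B_T^\lambda u):u\in C_T^\lambda\}$$
is monotone. Extend it to a maximal monotone operator $S^\lambda$ on $V_T$ with domain in $D$. These domains have a common interior point, so $S=\sum_\lambda S^\lambda$ is maximal monotone. It satisfies (3.10), since $\|\sum_\lambda B_T^\lambda0\|\le4|\Lambda|/\kappa$.

Let $x\in\Omega_\varepsilon$ for the resulting problem, and take $u,y$ as in (3.11). Write $y=\sum_\mu y^\mu$ with $y^\mu\in S^\mu u$. Put $\lambda=\lambda(u)$ and $h=a_T-u$. By (3.13), $u+sh\in C_T^\lambda$ for small $s>0$. Monotonicity of $S^\lambda$ gives
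$$\langle B_T^\lambda(u+sh)-y^\lambda,h\rangle\ge0.$$
Letting $s\downarrow0$ and adding (3.8), we obtain $\langle p_T^\lambda-y^\lambda,h\rangle\ge q_T^\lambda(u)$. For $\mu\ne\lambda$, monotonicity of $S^\mu$ gives $\langle p_T^\mu-y^\mu,h\rangle\ge0$. We sum these inequalities and use $\|h\|\le2$ to get
$$\|\hat x_N-x\|\ge\frac{\|p_T-y\|}{\sigma}\ge\frac{q_T^\lambda(u)}{2\sigma}.$$
The lower bound follows from (3.14) and (3.15). The last assertion of the theorem follows by inverting the two bounds, since $E_N(\varepsilon)$ is nonincreasing in $N$. $\square$

### 3.5. Proofs of Theorems 3.2 and 3.3

We first construct one problem that is difficult at all times.

**Lemma 3.8.** *Let $\dim H=\infty$ and $0<r<1$. For every method there are a problem in $\mathcal P$, admissible replies and a constant $c>0$ with the following property. If $0<\varepsilon\le rM$ and $x\in\Omega_\varepsilon$, then some $u\in D$ with $\|u\|\le\varepsilon/M$ satisfies*
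$$\|\hat x_n-x\|\ge\frac cn\exp\Big(-\frac2{1-r}\sum_{i\le2n}u_i\Big)\qquad(n\ge1). \tag{3.16}$$

*Proof.* Let $\Lambda$ consist of the constant sequence with value $\lambda=(1-r)/2$, and omit it from the notation. Take $\sigma=2/(\lambda R)$. Let $\xi_{2n-1}$ be the $n$th evaluation point, and let $\xi_{2n}=\hat x_n$.

Put $C_\infty=\{u\in D:\|u\|\le1-\lambda\}$. For $u\in C_\infty$ we have $P_nu\in C_n$, and $Bu=\lim_nB_nu$ exists in $\ell_2$ because $q_i\le1/i$. Passing to the limit in (3.8) and in the monotonicity of $B_n$ shows that
$$\{(a_j,p_j):j\ge1\}\cup\{(u,Bu):u\in C_\infty\}$$
is monotone. By Lemma 2.3 it has a maximal monotone extension $S$ satisfying (3.10).

Given $x\in\Omega_\varepsilon$, take $u,y$ as in (3.11), and put $h=a_n-P_nu\in V_n$. Since $\|u\|\le r<1-\lambda$, we have $u+sh\in C_\infty$ for small $s>0$. Monotonicity, followed by $s\downarrow0$, gives $\langle B_nu-y,h\rangle\ge0$. Adding (3.8) for $P_nu$ yields $2\|p_n-y\|\ge q_n(u)$. Now use (3.11) at the index $2n$. $\square$

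In both proofs below we write $\omega_n=\log(1/\delta_n)$.

*Proof of Theorem 3.2.* Assume (i). Apply Lemma 3.8 with $r=\varepsilon/M$ and $x=\bar x$. Then
$$\omega_n\le O(1)+\log n+\frac2{1-r}\sum_{i\le2n}u_i$$
for a fixed $u\in\ell_2$. Lemma 2.5 gives (ii).

Assume (ii). The numbers $b_i=2\omega_{2i}/i$ are square summable, and
$$\sum_{i\le n}b_i\ge\sum_{n/2\le i\le n}\frac{2\omega_n}{n}\ge\omega_n.$$
Let $\eta=\varepsilon/3$ and $\beta_i=\min\{b,b_i\}$, where $b\in(0,1)$ is so small that $M_1^2\sum_i\beta_i^2\le\eta^2$. Run (3.1) with $x_0=0$, $t_0=R/\eta$ and $c_n=0$, and report $x_n$.

We have $\beta_i=b_i$ for all large $i$, and $\log(1+\beta_i)\ge\beta_i-\beta_i^2$. Hence $t_n=O(\delta_n)$. By Lemma 3.6, $x_n$ converges strongly to a point $\bar x$ with $\|x_n-\bar x\|\le\varepsilon t_n$, and $\operatorname{dist}(x_n,\Omega_\varepsilon)\to0$. Since $\Omega_\varepsilon$ is closed, $\bar x\in\Omega_\varepsilon$. $\square$

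*Proof of Theorem 3.3.* Assume (i), and apply Lemma 3.8 with $r=1/2$. For every $0<\varepsilon\le M/2$,
$$\operatorname{dist}(\hat x_n,\Omega_\varepsilon)\ge\frac cn\exp\big(-4\varepsilon\sqrt{2n}/M\big).$$
Thus $\limsup_n\omega_n/\sqrt n\le4\sqrt2\,\varepsilon/M$. Letting $\varepsilon\downarrow0$ gives (ii).

Assume (ii). We use stages $j=1,2,\dots$, each consisting of two halves of $2^j$ evaluations. Let $P$ be the radial projection onto the ball $\|x\|\le R$. In the first half, start from $y_1=0$ and iterate
$$y_{i+1}=P\big(y_i-(y_i+jg_i)/i\big),\qquad g_i\in Ay_i.$$
Put $d_i=\|y_i-J_j0\|^2$ and $Q=R+jM_1$. Since $I+jA$ is $1$-strongly monotone and $\|J_j0\|\le R$,
$$d_{i+1}\le(1-2/i)d_i+Q^2/i^2.$$
By induction, $d_{i+1}\le Q^2/i$. The last point $x'_j$ of this half therefore tends to $x^\dagger$ as $j\to\infty$, by Lemma 2.2.

In the second half, run (3.1) from $x'_j$ with $t_0=1$, $c_n=0$ and the constant parameter $\beta=\min\{1/2,\,2^{1-j}\omega_{2^{j+3}}\}$. By (ii),
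$$\eta_j:=\max\{M_12^{j/2}\beta,\ \|x'_j-x^\dagger\|\}\to0.$$
For large $j$, Lemma 3.6 applies with $\eta_j$, and $(1+\beta)^{-2^j}\le\delta_{2^{j+3}}$. The output of stage $j$ is then within $3\eta_j$ of $x'_j$ and within $3\eta_j\delta_{2^{j+3}}$ of $\Omega_{3\eta_j}$. We report this output until stage $j+1$ ends, which happens before evaluation $2^{j+3}$. This proves (i). $\square$

**Remark 3.9.** By Theorem 3.2, strong convergence to an $\varepsilon$-solution at the rate $\exp(-\sqrt n/(\log n)^a)$ can be guaranteed exactly when $a>1/2$. Converging to a single point of $\Omega_\varepsilon$ is therefore strictly harder than approaching the set.

## 4. Illustrations and applications

We first record a bound that holds for every $N$.

**Corollary 4.1.** *Let $K=0$, and let $F$ be maximal monotone, everywhere defined and bounded by $M$, with a zero of norm at most $R$. For $0<\varepsilon\le M$, run (3.1) with $x_0=0$, $c_n=0$, $t_0=3R/\varepsilon$ and $\beta_n=\varepsilon/(3M\sqrt N)$. Then*
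$$\|A_{t_N}x_N\|\le\varepsilon,\qquad t_N\le\frac{3R}{\varepsilon}\exp\Big(-\frac{\varepsilon\sqrt N}{4M}\Big).$$

*Proof.* Apply Lemma 3.6 with $\eta=\varepsilon/3$ and $\Gamma=M$, and use $\log(1+\beta)\ge3\beta/4$ for $0\le\beta\le1/3$. $\square$

### 4.1. Convex minimization

Let $f$ be convex and $M$-Lipschitz, with a minimizer of norm at most $R$. For $A=\partial f$, the map $A_t$ is the gradient of the Moreau envelope $f_t$. If $0<\varepsilon\le M$ and $0<t<3R/\varepsilon$, Corollary 4.1 gives $\|\nabla f_t(x_N)\|\le\varepsilon$ whenever
$$N\ge\frac{16M^2}{\varepsilon^2}\log^2\frac{3R}{\varepsilon t}.$$
The bound in [9] has a cubed logarithm, although it also allows noisy subgradients and constraints.

The LASSO problem considered in [1], of minimizing $\frac12\|Qx-b\|^2+\mu\|x\|_1$ on $\mathbb R^d$ with $b\neq0$ and $\mu>0$, belongs to $\mathcal P$ with $L=\|Q\|^2$, $M=\mu\sqrt d$ and $R=\|b\|^2/(2\mu)$. All our upper bounds apply to it without soft thresholding. The lower bounds concern the whole class $\mathcal P$ and make no assertion about this particular family.

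### 4.2. Nonexpansive mappings with bounded displacement

Let $T:H\to H$ be nonexpansive, with $\|x-Tx\|\le M$ for all $x$ and with a fixed point of norm at most $R$. The operator $F=I-T$ is maximal monotone and $2$-Lipschitz. For $0<\varepsilon<\min\{M,6R\}$, Corollary 4.1 gives
$$\|x_N-Tx_N\|\le(1+2t_N)\varepsilon\le2\varepsilon\quad\text{whenever}\quad N\ge\frac{16M^2}{\varepsilon^2}\log^2\frac{6R}{\varepsilon}.$$
The standard guarantee for Halpern's iteration [15], which does not use the bound $M$, requires a number of steps linear in $R$.

## 5. Conclusion

Resolvent methods reach $\Omega_\varepsilon$ in finitely many steps. For the class $\mathcal P$ in infinite dimensions and $0<\varepsilon<M$, the best deterministic resolvent-free methods approach it at the rate $\exp(-(\gamma+o(1))\sqrt N)$, where $\gamma^2=-\log(1-\varepsilon^2/M^2)$. The constant depends neither on the Lipschitz part nor on the initial distance. The attainable rates of strong convergence to an $\varepsilon$-solution are described by a single series test.

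We have not determined the corresponding constant for subdifferentials, for randomized methods, or for accretive operators in Banach spaces.
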